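# The Gaussian Compound Information Bottleneck with a Finite Representation Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the vector Gaussian compound information bottleneck rate a finite representation can attain. A standard Gaussian vector $Y\in\mathbb R^n$ is mapped, without shared randomness, to one of $M$ symbols $Z$. The goal is to maximize the least value of $I(X;Z)$ over all $X$ that are jointly Gaussian with $Y$ and satisfy $I(X;Y)\ge C$. We find this value up to absolute constants for all $n\ge1$, $M\ge2$ and $C\ge1$. We also find its exact asymptotics for $M=o(n/\log n)$ and any $C>0$. For fixed $C$ and $M$ it has order $n^{-2}$, whereas the mutual information constraint $I(Y;Z)\le\log M$ allows order $n^{-1}$. For fixed $C$ and $M\le n+1$, the ratio of the two values passes from $0$ to $1$ when $n-M$ has order $\sqrt{n\log n}$. Block codes of fixed rate $B$ have a corresponding threshold at blocklength $(\log n)/B$. As a preliminary step, we correct the formula previously stated for the mutual information constraint.

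## I. Introduction and Problem Formulation

The information bottleneck (IB) [1] compresses an observation $Y$ into a representation $Z$ that is informative about a hidden variable $X$. Dikshtein, Weinberger and Shamai [2] introduced the compound IB (COMIB), in which one representation must serve a whole class of joint laws. This models remote source coding and oblivious relaying over an unknown channel, as well as feature extraction for an unknown task.

Their program measures the size of $Z$ by $I(Y;Z)$. A quantizer, or a code with limited delay, is instead limited by the number of its outputs. This paper asks how far such an encoder can go in the vector Gaussian setting of [2].

Formally, let $Y\sim\mathcal N(0,\mathrm{Id}_n)$. Let $\mathcal P_n(C)$ be the Gaussian privacy funnel class, consisting of the jointly Gaussian laws of $(X,Y)$ with $X\in\mathbb R^n$ and $I(X;Y)\ge C$. For Markov chains $X\to Y\to Z$, define

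$$R_n(C,B)=\sup_{I(Y;Z)\le B}\ \inf_{\mathcal P_n(C)}I(X;Z),\qquad Q_n(C,M)=\sup_{|\mathcal Z|\le M}\ \inf_{\mathcal P_n(C)}I(X;Z).$$

Both suprema are over channels $P_{Z|Y}$, so private randomization is allowed. The first quantity is $R^{\text{vec-G}}$ of [2]. The second is our subject. Clearly $Q_n(C,M)\le R_n(C,\log M)$.

The difference between them has a geometric origin. The centroids $\mathbb E[Y|Z=z]$ span at most $M-1$ dimensions. When $M\le n$, the source can place all its information in the remaining dimensions, where $X$ is uncorrelated with every function of $Z$. The encoder must then rely on higher moments. We show that second moments are the only useful ones there, and that quantizing the energies of blocks of coordinates is optimal up to constants. For $M=o(n/\log n)$ it is asymptotically optimal.

### A. Related work

The closest work is [2, Thm. 2], which concerns $R_n$. Its sequel [3] treats Gaussian processes and proposes single-letter quantization for further study. For a known joint law, the Gaussian IB was solved in [4], and the cost of quantization was studied in [5], [6]. Representations serving several tasks under a mutual information budget appear in [7], [8].

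The order $1/n$ of $R_n$ is anticipated by Sahasranand and Tyagi [9]. They show that testing a correlation of fixed strength in an unknown direction takes order $n$ bits, given shared randomness and unlimited samples. We know of no earlier upper bound on $Q_n$ of smaller order than $1/n$ at fixed $C$ and $M$.

Several of our ingredients have precedents. Hiding a perturbation in directions that a channel does not see underlies the private-coin lower bounds of Acharya, Canonne and Tyagi [10]. Here that step cancels only the first-order term, and the work is to determine what remains. Sending the index of a maximum was used for correlation estimation in [11]. One-bit chi-square statistics were used for testing without shared randomness in [12]. Estimate (7) below is the usual level-$k$ inequality [13], and Lemma 6 adapts a construction of Soules [14].

### B. Notations and Preliminaries

Logarithms are natural. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ are absolute, except that they may depend on parameters declared fixed. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Put

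$$\varphi_\kappa(c)=-\tfrac12\log\big(1-\kappa(1-e^{-2c})\big),\qquad \psi(t)=t-\log(1+t)\ \ge\ \frac{t^2}{2(1+\max\{t,0\})}.$$

For $\kappa\in[0,1]$, the function $\varphi_\kappa$ is nondecreasing and concave, and it vanishes at $0$. It is therefore subadditive.

Since $\mathbb E[Y|X]$ is a sufficient statistic, $I(X;Z)$ depends on the source only through $\Lambda=\operatorname{Cov}(\mathbb E[Y|X])$. We denote it by $J_\Lambda(Z)$. We may thus take

$$X=\Lambda^{1/2}Y+(\mathrm{Id}-\Lambda)^{1/2}V,\qquad 0\preceq\Lambda\preceq\mathrm{Id},$$

with $V$ an independent standard Gaussian vector. Call $\Lambda$ *feasible* if $-\frac12\log\det(\mathrm{Id}-\Lambda)\ge C$. We use three facts.

- **(F1)** If $\Lambda'\preceq\Lambda$, then $J_{\Lambda'}\le J_\Lambda$. To see this, write $Y$ as a sum of independent Gaussians with covariances $\Lambda'$, $\Lambda-\Lambda'$ and $\mathrm{Id}-\Lambda$, and apply data processing. In particular, admitting the eigenvalue $1$ does not change either infimum.
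- **(F2)** If $Z$ is generated from an orthogonal projection $PY$, then $J_\Lambda=J_{P\Lambda P}$. The encoder may also *pad* $Y$ with independent Gaussian coordinates, which extends $\Lambda$ by zeros.
- **(F3)** A feasible $\Lambda$ has $\operatorname{tr}\Lambda\ge1-e^{-2C}$. It also has $\|\Lambda\|\ge\frac12$ or $\operatorname{tr}\Lambda\ge C$, since $-\log(1-x)\le2x$ on $[0,\frac12]$.

For a representation $Z$, write

$$p_z=\mathbb P(Z=z),\quad \mu_z=\mathbb E[Y|Z=z],\quad A_z=\mathbb E[YY^T|Z=z]-\mathrm{Id},\quad K_Z=\mathbb E[\mu_Z\mu_Z^T].$$

We also use Gaussian hypercontractivity [13], [15]. If $f=\sum_kf_k$ is the Hermite decomposition of $f$ by degree, and $u$ is a polynomial of degree at most two, then

$$\sum_kt^k\|f_k\|_2^2\le\|f\|_{1+t}^2\quad(0\le t\le1),\qquad \|u\|_p\le(p-1)\|u\|_2\quad(p\ge2).\tag{1}$$

## II. Results – An Overview

### A. Unrestricted Alphabet

We begin with the benchmark, whose proof is elementary.

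**Proposition 1.** For all $n\ge1$ and $C,B>0$,

$$R_n(C,B)=-\tfrac12\log\big(1-(1-e^{-2C})(1-e^{-2B/n})\big).$$

**Remark 1.** The value stated in [2, Thm. 2] is $-\frac n2\log\big(1-(1-e^{-2C/n})(1-e^{-2B/n})\big)$. This is strictly larger for $n\ge2$. For $n=2$ and $C=B=\log2$, it equals $\frac12\log\frac{16}9$, while the true value is $\frac12\log\frac85$. The stationary point used in that proof, the white source, maximizes the inner objective over sources with $I(X;Y)=C$. The minimizer has rank one.

### B. Every Alphabet Size

**Theorem 1.** Let $n\ge1$, $M\ge2$ and $C\ge1$. If $M\le n$, then with $d=n+1-M$,

$$Q_n(C,M)\asymp\min\left\{\frac{\log M}n,\ \ \frac1d,\ \ \frac{C^2\log M}{d^2}\Big(1+\frac{M\log M}n\Big)\right\}.\tag{2}$$

If $M\ge n+1$, then $Q_n(C,M)\asymp\min\{C,(\log M)/n\}$.

For fixed $C\ge1$ and large $n$, this gives four regimes.

| Alphabet size | Order of $Q_n(C,M)$ |
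|---|---|
| $2\le M\le n/\log n$ | $(\log M)/n^2$ |
| $n/\log n\le M\le n/2$ | $M(\log n)^2/n^3$ |
| $n/2\le M\le n-\sqrt{n\log n}$ | $(\log n)^2/(n-M)^2$ |
| $n-\sqrt{n\log n}\le M\le e^n$ | $(\log M)/n$ |

In particular, the single extra bit that takes $M$ from $n/2$ to $n$ multiplies the value by a factor of order $n/\log n$.

**Corollary 1.** Fix $C>0$, and let $n\to\infty$ with $2\le M\le n+1$. Then

$$\frac{Q_n(C,M)}{R_n(C,\log M)}\to\begin{cases}0,&\text{if }(n+1-M)/\sqrt{n\log n}\to\infty,\\ 1,&\text{if }(n+1-M)/\sqrt{n\log n}\to0.\end{cases}$$

**Remark 2.** The loss requires both quantization and uncertainty. Suppose that a feasible $\Lambda$ is known and $2\le M\le n+1$. The simplex quantizer of Sec. III-B, applied to the top $M-1$ eigenvectors of $\Lambda$, gives $J_\Lambda\gtrsim(1-e^{-2C})(\log M)/n$.

The proofs are in Secs. III-D and III-E.

### C. Exact Asymptotics

For smaller alphabets, the problem reduces to a quantization problem that does not involve $n$. Define

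$$F_M(s)=\sup\ \min\{\|K_Z\|,\ s\operatorname{tr}K_Z\},$$

where the supremum is over $M$-ary representations of a standard Gaussian vector of any finite dimension. Dimension $M-1$ suffices, by projection onto the span of the centroids. Let $D_M$ be the least mean squared error of an $M$-level quantizer of $\mathcal N(0,1)$.

**Theorem 2.** Let $n\to\infty$ with $2\le M=o(n/\log n)$, and let $C>0$ depend arbitrarily on $n$. Then

$$Q_n(C,M)=\frac{1+o(1)}{2n}\,F_M\!\left(\frac{4C^2}n\right).$$

Moreover, $F_2(s)=\frac2\pi\min\{1,s\}$, and $F_M(s)=1-D_M$ for $s\ge1$. As $M\to\infty$, we have $F_M(s)\sim\min\{1,2s\log M\}$ uniformly in $s>0$.

Thus one bit guarantees

$$Q_n(C,2)\sim\frac1\pi\min\Big\{\frac1n,\frac{4C^2}{n^2}\Big\},$$

and the proof shows that the energy detector $\mathbf 1\{|Y|^2>n\}$ attains this asymptotically. For fixed $C$ and $1\ll M\ll n/\log n$, the value is asymptotic to $4C^2(\log M)/n^2$. The proof is in Sec. III-F.

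### D. Fixed-Rate Block Codes

Consider $N$ independent copies of a pair with an unknown law in $\mathcal P_n(C)$. A rate-$B$ encoder maps $Y^N$ to one of at most $e^{NB}$ messages, without shared randomness. Let $T_n(N_0)$ be the supremum of $\inf_{\mathcal P_n(C)}\frac1NI(X^N;Z)$ over such encoders with $N\le N_0$.

**Theorem 3.** Fix $C,B,\alpha>0$, and let $N_0=\alpha(\log n)/B$ with $n\to\infty$. If $\alpha<1$, then $T_n(N_0)=O(n^{-2})$. If $\alpha>1$, then

$$T_n(N_0)\sim R_n(C,B)\sim(1-e^{-2C})B/n.$$

The proof is in Sec. III-G.

## III. Proofs

### A. Moment Bounds and Proof of Proposition 1

**Lemma 1.**

(a) $J_\Lambda(Z)\ge\frac12\operatorname{tr}(\Lambda K_Z)$. If $K_Z\succeq\kappa\,\mathrm{Id}$ and $\Lambda$ is feasible, then $J_\Lambda(Z)\ge\varphi_\kappa(C)$.

(b) If $a\ge0$ and $A_z\preceq a\,\mathrm{Id}$ for all $z$, then

$$J_\Lambda(Z)\ge\frac{\mathbb E\operatorname{tr}(\Lambda A_Z\Lambda A_Z)}{4(1+a\|\Lambda\|)}.$$

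*Proof.* The average conditional covariance of $X$ is $\mathrm{Id}-\Lambda^{1/2}K_Z\Lambda^{1/2}$. The Gaussian maximum entropy bound gives

$$J_\Lambda\ge-\tfrac12\log\det(\mathrm{Id}-\Lambda^{1/2}K_Z\Lambda^{1/2})\ge\tfrac12\operatorname{tr}(\Lambda K_Z).$$

If $K_Z\succeq\kappa\,\mathrm{Id}$, the middle term is at least $\sum_i\varphi_\kappa(c_i)$, where $1-e^{-2c_i}$ are the eigenvalues of $\Lambda$. Since $\sum_ic_i\ge C$, subadditivity proves (a).

The same entropy bound shows that a law $\nu$ with second moment matrix $\mathrm{Id}+A$ satisfies

$$D(\nu\,\|\,\mathcal N(0,\mathrm{Id}))\ge\tfrac12\operatorname{tr}\psi(A).\tag{3}$$

For $X$ given $Z=z$, we have $A=\Lambda^{1/2}A_z\Lambda^{1/2}\preceq a\|\Lambda\|\,\mathrm{Id}$. The lower bound on $\psi$ gives (b). ∎

*Proof of Proposition 1.* Let $\kappa=1-e^{-2B/n}$ and $Z=\sqrt\kappa\,Y+\sqrt{1-\kappa}\,V'$, with independent standard Gaussian noise $V'$. Then $I(Y;Z)=B$ and $K_Z=\kappa\,\mathrm{Id}$. Lemma 1(a) gives the lower bound.

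Conversely, the coordinates of $Y$ are independent, so some $i$ has $I(Y_i;Z)\le B/n$. Take $\Lambda=\rho^2e_ie_i^T$ with $\rho^2=1-e^{-2C}$. The conditional entropy power inequality gives

$$e^{2h(X_i|Z)}\ge\rho^2e^{2h(Y_i|Z)}+2\pi e(1-\rho^2).$$

Hence $J_\Lambda=I(X_i;Z)\le\varphi_{\rho^2}(B/n)$, which is the stated value. ∎

### B. Two Quantizers

**The simplex quantizer.** Identify $\mathbb R^m$ with the sum-zero hyperplane of $\mathbb R^{m+1}$, and output the index of the largest coordinate. This uses $m+1$ symbols. Let $\gamma$ be the expected maximum of $m+1$ independent standard Gaussians. By symmetry, $\mu_z=\gamma\frac{m+1}m\big(e_z-\frac{\mathbf 1}{m+1}\big)$. Hence $K_Z=\kappa_m\mathrm{Id}$, where

$$\kappa_m=\frac{m+1}{m^2}\gamma^2\asymp\frac{\log(m+1)}m,\qquad \kappa_m\sim\frac{2\log m}m\quad(m\to\infty).$$

**The energy quantizer.** This has two components. On $\mathbb R^m$, let $S=(|Y|^2-m)/\sqrt{2m}$, and let $Z_1$ be a quantization of $S$. Rotation invariance gives $A_z=\sqrt{2/m}\,\mathbb E[S|Z_1=z]\,\mathrm{Id}$. With $a=\max_z\|A_z\|$, Lemma 1(b) gives

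$$J_\Lambda(Z_1)\ge\frac{\operatorname{Var}(\mathbb E[S|Z_1])}{2m(1+a)}\|\Lambda\|_F^2.\tag{4}$$

For $Z_1=\mathbf 1\{S>0\}$, the variance is positive for each $m$ and tends to $2/\pi$, while $a\to0$. So this bit satisfies $J_\Lambda(Z_1)\gtrsim\|\Lambda\|_F^2/m$.

Now let $m=Lr$ with $L\ge2$. Split the coordinates into $L$ blocks of size $r$, with projections $P_1,\dots,P_L$. Let $Z_2$ be the index of the block of largest energy, and write its expected energy as $r(1+\sigma)$. The Appendix shows that

$$\sigma^2\asymp\frac{\log L}r+\frac{\log^2L}{r^2},\qquad\text{and}\qquad\sigma^2\sim\frac{4\log L}r\ \text{ if }L\to\infty,\ \log L=o(r).\tag{5}$$

By symmetry and $\mathbb EA_{Z_2}=0$, we have $A_z=\frac{L\sigma}{L-1}(P_z-\mathrm{Id}/L)\preceq\sigma\,\mathrm{Id}$. Therefore

$$\mathbb E\operatorname{tr}(\Lambda A_{Z_2}\Lambda A_{Z_2})=\Big(\frac{L\sigma}{L-1}\Big)^2\Big[\frac1L\sum_b\|P_b\Lambda P_b\|_F^2-\frac{\|\Lambda\|_F^2}{L^2}\Big].$$

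The bracket is nonnegative, and the sum is at least $\sum_i\Lambda_{ii}^2\ge(\operatorname{tr}\Lambda)^2/m$. Thus

$$J_\Lambda(Z_2)\ge\frac{\sigma^2}{4L(1+\sigma\|\Lambda\|)}\Big[\frac{(\operatorname{tr}\Lambda)^2}m-\frac{\|\Lambda\|_F^2}L\Big].\tag{6}$$

**Lemma 2.** Let $2\le L\le m$ and $W=(1+L\log L/m)\log L$. There is a representation on $\mathbb R^m$ with $2L$ symbols such that, for all $0\preceq\Lambda\preceq\mathrm{Id}$,

$$J_\Lambda(Z)\gtrsim\frac{\|\Lambda\|_F^2}m+\min\Big\{\frac1m,\frac{W(\operatorname{tr}\Lambda)^2}{m^2}\Big\}.$$

*Proof.* By padding, which at most doubles $m$, we may assume $m=Lr$. Take $Z=(\mathbf 1\{S>0\},Z_2)$. The first term follows from (4). By (5),

$$\sigma^2/L\asymp W/m,\qquad\sigma^2/L^2\lesssim1/m,\qquad\sigma\lesssim\log m.$$

Put $t=\operatorname{tr}\Lambda$. If $\|\Lambda\|\le1/\log m$, then (6) gives

$$Wt^2/m^2\lesssim J_\Lambda(Z_2)+\|\Lambda\|_F^2/m\lesssim J_\Lambda(Z).$$

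By (F1), the bound $Wt^2/m^2\lesssim J_\Lambda(Z)$ still holds if the eigenvalues not exceeding $1/\log m$ carry at least half the trace.

Otherwise $\|\Lambda\|_F^2\ge t/(2\log m)$. Bounding the minimum by the geometric mean, and using $W\lesssim\log^2m$, we get

$$\min\Big\{\frac1m,\frac{Wt^2}{m^2}\Big\}\le\frac{t\sqrt W}{m^{3/2}}\lesssim\frac t{m\log m}\lesssim J_\Lambda(Z).\qquad∎$$

### C. Two Unfavorable Sources

In this subsection $Z$ takes at most $M\ge2$ values. For a subspace $E$ of dimension $m\ge1$ with projection $P$, put

$$w=\tfrac12\mathbb E\|PA_ZP\|_F^2,\qquad\beta=\tfrac1{2m}\mathbb E(\operatorname{tr}PA_Z)^2.$$

Since $\operatorname{tr}PA_z=\mathbb E[|PY|^2-m\,|\,Z=z]$, Jensen's inequality gives $\beta\le1$.

Let $f_z$ be the density of $PY$ given $Z=z$, relative to the standard Gaussian measure on $E$. Let $f_{z,k}$ be its Hermite components. Then $0\le f_z\le1/p_z$ and $\|f_{z,2}\|_2^2=\frac12\|PA_zP\|_F^2$.

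Put $\ell_z=1+\log(1/p_z)$ and apply (1) with $t=1/\ell_z$. Since $\|f_z\|_{1+t}^2\le p_z^{-2t}\le e^2$, we obtain the first of the estimates

$$\|f_{z,k}\|_2^2\le e^2\ell_z^k,\qquad\sum_zp_z\|f_z\|_2^2\le M,\qquad\mathbb E\ell_Z^j\lesssim\log^jM\quad(1\le j\le5).\tag{7}$$

The second follows from $f_z\le1/p_z$. The third follows from $\mathbb P(p_Z\le e^{-x}/M)\le e^{-x}$.

**Lemma 3.** Suppose that $E$ is orthogonal to all centroids. Then:

(a) For $0\le\lambda\le1$,

$$J_{\lambda P}(Z)\le\tfrac12\lambda^2w+O(\lambda^{5/2}\log^3M+\lambda^4M).$$

(b) For some unit vector $\theta\in E$,

$$J_{\theta\theta^T}(Z)\le\frac\beta{2m}+O(m^{-5/4}\log^5M+m^{-3}M).$$

*Proof.* Consider a density $g=1+u+v$, where $u$ has Hermite degree exactly two and $v$ has only higher degrees. We claim that

$$\mathbb E[g\log g]\le\tfrac12\|u\|_2^2+4\|u\|_2^{5/2}+\tfrac52\|v\|_2^2.\tag{8}$$

For $x\ge-1$,

$$(1+x)\log(1+x)-x\le\tfrac12x^2+\tfrac12\min\{x^2,|x|^3\}.$$

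At $x=u+v$, the last term is at most $4|u|^3+2v^2$. By (1), its mean is at most $32\|u\|_2^3+2\|v\|_2^2$. Its mean is also at most $\frac12\|u\|_2^2+\frac12\|v\|_2^2$. Since $\min\{32y^3,y^2/2\}\le4y^{5/2}$, inequality (8) follows.

(a) By hypothesis $f_{z,1}=0$. Given $Z=z$, the density of $PX$ is $1+\sum_{k\ge2}\lambda^{k/2}f_{z,k}$, and the rest of $X$ is independent noise. Apply (8) and average over $z$. By (7), the term $\|u\|_2^{5/2}$ contributes $O(\lambda^{5/2}\log^{5/2}M)$. Degree three contributes $O(\lambda^3\log^3M)$, and all higher degrees together contribute $O(\lambda^4M)$.

(b) Let $\theta$ be uniform on the unit sphere of $E$, and let $h_k$ be the orthonormal Hermite polynomials. Given $Z=z$, the density of $\langle\theta,Y\rangle$ has Hermite coefficients

$$c_{z,k}(\theta)=\langle f_{z,k},h_k(\langle\theta,\cdot\rangle)\rangle.$$

The functions $h_k(\langle\theta,\cdot\rangle)$ and $h_k(\langle\theta',\cdot\rangle)$ have inner product $\langle\theta,\theta'\rangle^k$. Write $c=c_{z,k}$ and let $\theta'$ be an independent copy of $\theta$. Cauchy–Schwarz, followed by $2|c(\theta)c(\theta')|\le c(\theta)^2+c(\theta')^2$, gives

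$$\mathbb Ec^2\le\|f_{z,k}\|_2\big(\mathbb E[c(\theta)c(\theta')\langle\theta,\theta'\rangle^k]\big)^{1/2}\le\|f_{z,k}\|_2\big(\mathbb Ec^2\cdot\mathbb E|\theta_1|^k\big)^{1/2},$$

where $\theta_1$ is a coordinate in $E$. Thus $\mathbb Ec_{z,k}^2\le\|f_{z,k}\|_2^2\,\mathbb E|\theta_1|^k$.

The last moment equals $1/m$ for $k=2$. It is $O(m^{-3/2})$ for $k\ge3$ and $O(m^{-3})$ for $k\ge6$. By (7), the average of $\|v\|_2^2$ over $z$ and $\theta$ is therefore $O(m^{-3/2}\log^5M+m^{-3}M)$.

In degree two, $c_{z,2}=\theta^TA_z\theta/\sqrt2$. The fourth moments of the sphere give

$$\sum_zp_z\mathbb Ec_{z,2}^2=\frac{\mathbb E(\operatorname{tr}PA_Z)^2+2\mathbb E\|PA_ZP\|_F^2}{2m(m+2)}\le\frac\beta m+\frac{2w}{m^2},$$

and $w\lesssim\log^2M$ by (7).

Finally, the second inequality in (1) holds for quadratic forms on the sphere, by independence of the Gaussian radius and direction. Hence $\mathbb E|c_{z,2}|^{5/2}\lesssim(\ell_z^2/m)^{5/4}$. Averaging (8) over $z$ and $\theta$ proves (b). ∎

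The bound $w\lesssim\log^2M$ improves once the source also avoids a few directions per symbol.

**Lemma 4.** Let $r\ge0$. Suppose that, for each $z$, the space $E$ is orthogonal to $r$ orthonormal eigenvectors of $A_z$ with the largest eigenvalues. Then

$$w\le2\log M+O\Big(\frac{\log^{3/2}M}{\sqrt{r+1}}+\frac{\log^2M}{r+1}\Big)\lesssim\log M+\frac{\log^2M}{r+1}.$$

*Proof.* Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $A_z$. The conditional law of $Y$ has density at most $1/p_z$ relative to the Gaussian measure. So (3) gives $\sum_i\psi(a_i)\le2\log(1/p_z)$.

Put $a=\max\{a_{r+1},0\}$ and $x=4\ell_z/(r+1)$. Then $(r+1)\psi(a)\le2\ell_z$, so $a^2/(1+a)\le x$, and hence $a\le x+\sqrt x$. Consequently

$$\tfrac12\|PA_zP\|_F^2\le\tfrac12\sum_{i>r}a_i^2\le(1+a)\sum_i\psi(a_i)\le2(1+\sqrt x+x)\log(1/p_z).$$

Average over $z$, using $H(Z)\le\log M$ and (7). ∎

### D. Proof of Theorem 1

*Upper bound.* Proposition 1 gives $Q_n\le\min\{C,(\log M)/n\}$. Let $M\le n$. The second and third terms of (2) need to be treated only when they are smaller than the first.

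For the second term, we may thus assume $d\ge n/\log n$. The orthogonal complement of the centroids has dimension at least $d$. Since $\theta\theta^T$ is feasible, Lemma 3(b) gives $Q_n\lesssim1/d$.

For the third term, we may assume $C/d\le n^{-1/2}$. Put $r=\lfloor d/(2M)\rfloor$, so that $r+1\ge n/(3M)$. Let $E$ be the orthogonal complement of the centroids and of the top $r$ eigenvectors of every $A_z$. Then $m\ge d/2$.

The source $\lambda P$ is feasible for

$$\lambda=1-e^{-2C/m}\le4C/d\le4n^{-1/2}.$$

The error in Lemma 3(a) is therefore $O(\lambda^2)$. Lemma 4 gives $w\lesssim(1+M\log M/n)\log M$, which proves the third bound.

*Lower bound for $M\le n$.* If $M\le5$, then $d\asymp n$. By (4) and (F3), the energy bit gives $J_\Lambda\gtrsim\min\{1/n,C^2/n^2\}$, which suffices.

Let $M\ge6$, and put

$$L=\min\{d+1,\lfloor M/3\rfloor\},\qquad m=d+2L\in[d,5d].$$

The encoder tosses a fair coin. On heads, it applies Lemma 2 to the first $m$ coordinates. On tails, it applies the simplex quantizer to the other $n-m=M-2L-1$ coordinates. With disjoint alphabets this uses $M$ symbols, and $J_\Lambda$ is the average of the two informations.

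Let $\Lambda$ be feasible, with diagonal blocks $\Lambda_1$ and $\Lambda_2$ on these two sets of coordinates. By (F3), one of the following cases holds.

1. $\operatorname{tr}\Lambda_2\ge\frac14$. Lemma 1(a) gives $J_\Lambda\gtrsim\kappa_{n-m}\gtrsim(\log n)/n$.

2. $\operatorname{tr}\Lambda_2<\frac14$ and $\|\Lambda\|\ge\frac12$. Positive semidefiniteness gives $\|\Lambda\|\le\|\Lambda_1\|+\|\Lambda_2\|$, so $\|\Lambda_1\|\ge\frac14$. Lemma 2 gives $J_\Lambda\gtrsim1/d$.

3. $\operatorname{tr}\Lambda_1\ge3C/4$. Lemma 2 gives $J_\Lambda\gtrsim\min\{1/d,C^2W/d^2\}$. If $d\ge M^{1/3}$, then $\log L\gtrsim\log M$ and $L/m\gtrsim M/n$, so $W\gtrsim(1+M\log M/n)\log M$. If $d<M^{1/3}$, then $J_\Lambda\gtrsim d^{-2}\ge n^{-2/3}\gtrsim(\log M)/n$.

In each case, $J_\Lambda$ is at least a constant times the minimum in (2).

*Lower bound for $M\ge n+1$.* Let $r\ge1$ be least with $(r+1)^{\lceil n/r\rceil}\le M$. Then $r\le n$. After padding, apply simplex quantizers to $\lceil n/r\rceil$ blocks of size $r$, so that $K_Z=\kappa_r\mathrm{Id}$. If $r\ge2$, minimality gives

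$$\log M<\lceil n/(r-1)\rceil\log r\le4n(\log r)/r.$$

If $r=1$, then $\kappa_r=2/\pi$. In both cases Lemma 1(a) gives $Q_n\gtrsim\min\{1,(\log M)/n\}$.

It remains to treat the case where $q=\lfloor M^{1/n}\rfloor$ exceeds a large absolute constant. Uniform quantization of $[-q^{1/4},q^{1/4}]$ shows that $D_q\le1/q$. Quantizing each coordinate to $q$ levels, Lemma 1(a) gives

$$Q_n\ge-\tfrac12\log(e^{-2C}+1/q)\gtrsim\min\{C,(\log M)/n\}.\qquad∎$$

### E. Proof of Corollary 1

In this range, $R_n(C,\log M)\sim(1-e^{-2C})(\log M)/n$. Theorem 1 and monotonicity in $C$ bound the ratio by $O(n\log n/d^2)$. This proves the first case.

For the second case, monotonicity in $M$ lets us assume $n^{1/3}\le d=o(\sqrt{n\log n})$. Use the encoder of Sec. III-D for $M\le n$, with a fixed heads probability $\varepsilon$. Here $m\asymp d$ and $W\asymp\log^2n$.

If $\operatorname{tr}\Lambda_1\ge\varepsilon$, Lemma 2 gives $J_\Lambda\gg(\log n)/n$, uniformly in $\Lambda$. Otherwise (F3) and Lemma 1(a) give

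$$J_\Lambda\ge\tfrac12(1-\varepsilon)(1-e^{-2C}-\varepsilon)\,\kappa_{n-m}.$$

Since $\kappa_{n-m}\sim2(\log n)/n$, letting $\varepsilon\to0$ completes the proof. ∎

### F. Proof of Theorem 2

*Properties of $F_M$.* For a unit vector $\theta$, the quantity $1-\theta^TK_Z\theta$ is the mean squared error of an $M$-valued estimate of $\langle\theta,Y\rangle$. Hence $\sup\|K_Z\|=1-D_M$, which gives the value for $s\ge1$. For $M=2$, the matrix $K_Z$ has rank at most one, and $D_2=1-2/\pi$.

Lemma 1(a) with $\Lambda=\mathrm{Id}$ gives $\operatorname{tr}K_Z\le2\log M$. For fixed $q$, take the product of an optimal $q$-level scalar quantizer and a simplex quantizer with $\lfloor M/q\rfloor$ symbols. It has $\|K_Z\|\ge1-D_q$ and $\operatorname{tr}K_Z\sim2\log M$. Letting $q\to\infty$ gives the limit of $F_M$.

Write $s=4C^2/n$. Both lower bounds on $Q_n$ below use the following lemma.

**Lemma 5.** If $k,\tau>0$ and $\tau/k=o(n)$, then uniformly over feasible $\Lambda$,

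$$\max\{k\|\Lambda\|_F^2,\ \tau(\operatorname{tr}\Lambda)^2/n\}\ge(1-o(1))\min\{k,s\tau\}.$$

*Proof.* Fix $\varepsilon\in(0,1)$, and suppose that $k\|\Lambda\|_F^2\le(1-\varepsilon)^2\min\{k,s\tau\}$. Then $\|\Lambda\|_F\le1-\varepsilon$ and $\|\Lambda\|_F\le2C\sqrt{\tau/(kn)}=o(C)$. Since $-\log(1-x)\le x+x^2/\varepsilon$ on $[0,1-\varepsilon]$,

$$2C\le\operatorname{tr}\Lambda+\|\Lambda\|_F^2/\varepsilon=\operatorname{tr}\Lambda+o(C).$$

So the second term of the maximum is at least $(1-o(1))s\tau$. Let $\varepsilon\to0$. ∎

It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that either $M\to\infty$ or $M$ is constant.

*Growing $M$: upper bound.* Take $r=\lfloor\sqrt{n\log M/M}\rfloor$, so that $\log M\ll r\ll n/M$. Let $E$ be the orthogonal complement of the centroids and of the top $r$ eigenvectors of each $A_z$. Then $m\sim n$, and Lemma 4 gives $w\le(2+o(1))\log M$.

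Lemma 3(b) gives $2nQ_n\le1+o(1)$. If $s\le1$, use Lemma 3(a) with $\lambda=1-e^{-2C/m}=O(n^{-1/2})$. Its error is $o(\lambda^2)$, so $2nQ_n\le(2+o(1))s\log M$.

*Growing $M$: lower bound.* Fix $q\ge2$. Put $L=\lfloor M/q\rfloor$ and $r=\lceil n/L\rceil$, and pad to dimension $Lr\sim n$. Use the energy quantizer, with $Z_1$ the optimal Gaussian $q$-level quantizer applied to $S$.

The variables $Z_1$ and $Z_2$ are independent, being functions of the radius and the direction respectively. Hence $J_\Lambda(Z_1,Z_2)\ge J_\Lambda(Z_1)+J_\Lambda(Z_2)$. By (5), $\sigma\to0$ and $\sigma^2/(4L)\sim(\log M)/n$. The negative term of (6) is then $o(\|\Lambda\|_F^2/n)$. Adding (4) and (6) gives

$$2nJ_\Lambda\ge(1-o(1))\Big[(1-D_q)\|\Lambda\|_F^2+2\log M\,\frac{(\operatorname{tr}\Lambda)^2}n\Big].$$

Apply Lemma 5 and let $q\to\infty$.

*Constant $M$: upper bound.* Take any sequence of encoders, and pass to a subsequence along which all $p_z$ converge. Let $\mathcal Z_+\subseteq\{1,\dots,M\}$ consist of the symbols with positive limit. By (7), the other symbols contribute $O(p_z\ell_z^2)=o(1)$ to $w$ and $\beta$. Also $\|A_z\|_F=O(1)$ for $z\in\mathcal Z_+$.

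Let $E$ be the orthogonal complement of the centroids and of those eigenvectors of $A_z$, $z\in\mathcal Z_+$, whose eigenvalues exceed $n^{-1/4}$ in modulus. Then $m=n-O(\sqrt n)$. Define

$$H_0=P/\sqrt m,\qquad H_z=PA_zP\quad(z\in\mathcal Z_+),\qquad S_j=\frac{Y^TH_jY-\operatorname{tr}H_j}{\sqrt2}.$$

These matrices have bounded Frobenius norms and vanishing operator norms. Every fixed linear combination of the $S_j$ thus has the form $\sum_i\alpha_i(G_i^2-1)$, with independent standard Gaussians $G_i$, bounded $\sum_i\alpha_i^2$, and $\max_i|\alpha_i|\to0$.

By tightness and Lyapunov's central limit theorem, along a further subsequence

$$((S_j)_j,Z)\ \Rightarrow\ ((\langle v_j,G\rangle)_j,Z_\infty).$$

Here $G$ is a finite-dimensional standard Gaussian vector, $Z_\infty$ is an $M$-ary representation of it, and $|v_j|=\lim\|H_j\|_F$. Let $\nu_z=\mathbb E[G|Z_\infty=z]$ and $K=K_{Z_\infty}$.

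Second moments are bounded, so $\mathbb E[S_j|Z=z]\to\langle v_j,\nu_z\rangle$ for $z\in\mathcal Z_+$. Now

$$\mathbb E[S_z|Z=z]=\|H_z\|_F^2/\sqrt2,\qquad\mathbb E[S_0|Z=z]=\operatorname{tr}(PA_z)/\sqrt{2m}.$$

The first identity and Cauchy–Schwarz give $|v_z|^2/2\le|\nu_z|^2$, so $w\le\operatorname{tr}K+o(1)$. The second gives $\beta\to v_0^TKv_0\le\|K\|$.

By Lemma 3, the quantity $2n\inf_\Lambda J_\Lambda$ is at most $\|K\|+o(1)$. When $s\le1$, it is also at most $s(\operatorname{tr}K+o(1))$. Use the first bound for $s\ge1$, the second for $s\le1/M$, and both in between. Since $\|K\|\le\operatorname{tr}K\le M\|K\|$, this yields

$$2n\inf_\Lambda J_\Lambda\le F_M(s)+o(\min\{1,s\}).$$

The error is negligible because $F_M(s)\ge\frac2\pi\min\{1,s\}$.

*Constant $M$: lower bound.* Let $s'$ be the point of $[1/M,1]$ nearest to $s$. Every $M$-ary representation satisfies

$$\min\{\|K_Z\|,s\operatorname{tr}K_Z\}=\min\{1,Ms\}\cdot\min\{\|K_Z\|,s'\operatorname{tr}K_Z\}.$$

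Pass to a subsequence along which $s'$ converges. For any $\varepsilon\in(0,1)$, one fixed channel $P_{Z|G}$ then attains at least $(1-\varepsilon)F_M(s)$ for all large $n$. Projecting onto the span of its centroids, we may assume that $G\in\mathbb R^L$ and that $K_Z$ has eigenvalues $k_1\ge\dots\ge k_L>0$. Let $\tau$ be their sum.

We will feed block energies into this channel. The following lemma, proved in the Appendix, selects the basis and the block sizes.

**Lemma 6.** There are a positive probability vector $\pi$ and a symmetric, entrywise nonnegative matrix $\Gamma$ with eigenvalues $k_1,\dots,k_L$, such that $\Gamma\sqrt\pi=k_1\sqrt\pi$ and $\Gamma_{bb}=\tau\pi_b$ for all $b$.

Rotate $G$ so that $K_Z=\Gamma$. Split the coordinates of $Y$ into blocks of sizes $n_b\sim\pi_bn$, with projections $P_b$. Apply the channel to the vector $S$ with entries

$$S_b=(|P_bY|^2-n_b)/\sqrt{2n_b}.$$

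The density of $S$ converges pointwise to that of $G$, so $S\to G$ in total variation. Second moments are bounded. Hence the conditional means $\mathbb E[S|Z=z]$ converge, and $\operatorname{Cov}(\mathbb E[S|Z])\to\Gamma$.

Rotation invariance within each block gives $A_z=\sum_b\sqrt{2/n_b}\,\mathbb E[S_b|Z=z]\,P_b$, so $\|A_z\|\to0$. Lemma 1(b) now gives

$$2nJ_\Lambda\ge(1-o(1))\operatorname{tr}(\Gamma U)-o(\|\Lambda\|_F^2),\qquad U_{bb'}=\frac{\|P_b\Lambda P_{b'}\|_F^2}{\sqrt{\pi_b\pi_{b'}}}.$$

The matrix $U$ is the Gram matrix of the matrices $\Lambda^{1/2}P_b\Lambda^{1/2}/\sqrt{\pi_b}$, so $U\succeq0$. Since $\Gamma\succeq k_1\sqrt\pi\sqrt\pi^{\,T}$,

$$\operatorname{tr}(\Gamma U)\ge k_1\|\Lambda\|_F^2.$$

In particular, the error term can be absorbed. Both $\Gamma$ and $U$ are entrywise nonnegative, so we also have

$$\operatorname{tr}(\Gamma U)\ge\sum_b\Gamma_{bb}U_{bb}=\tau\sum_b\|P_b\Lambda P_b\|_F^2\ge\tau(\operatorname{tr}\Lambda)^2/n.$$

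Lemma 5 yields $2nQ_n\ge(1-o(1))\min\{k_1,s\tau\}\ge(1-\varepsilon-o(1))F_M(s)$. Let $\varepsilon\to0$. ∎

### G. Proof of Theorem 3

Let $\alpha<1$ and $N\le N_0$. We may assume $2\le M=\lfloor e^{NB}\rfloor\le n^\alpha$. Regard $Y^N$ as a standard Gaussian vector in $(\mathbb R^n)^N$, and put $r=\lceil\log n\rceil$.

Each centroid, and each of the top $r$ eigenvectors of each $A_z$, consists of $N$ vectors in $\mathbb R^n$. There are at most $NM(r+1)=o(n)$ such vectors. Let $E_0\subseteq\mathbb R^n$ be their orthogonal complement, with projection $P_0$. The source $\lambda P_0$ is feasible for some $\lambda=O(1/n)$. Lemmas 3(a) and 4, applied with $E=E_0^N$, give

$$I(X^N;Z)\lesssim\lambda^2\log M=O(N/n^2).$$

Let $\alpha>1$. For large $n$, the blocklength $N=\lceil\log(n+1)/B\rceil$ is allowed. Apply the simplex quantizer to the first of the $N$ observations. By Lemma 1(a),

$$T_n(N_0)\ge\varphi_{\kappa_n}(C)/N\sim(1-e^{-2C})B/n.$$

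Finally, for any blocklength, some coordinate $i$ satisfies $I(Y_i^N;Z)\le NB/n$. The converse argument of Proposition 1, with the entropy power inequality in dimension $N$, gives $T_n(N_0)\le R_n(C,B)$. ∎

## IV. Concluding Remarks

For fixed $C$, the mutual information formulation of the Gaussian COMIB describes a quantizer only once it has about as many outputs as the observation has dimensions. For $M=o(n/\log n)$, an asymptotically optimal quantizer uses only block energies. It balances two sources that its centroids do not see: a rank-one source and a white source on a subspace.

Theorem 1 gives only the order of the value between $M\asymp n/\log n$ and the transition. The leading constant there remains open, as does the limiting ratio when $n-M$ is a fixed multiple of $\sqrt{n\log n}$.

## Appendix

### A. Proof of (5)

Let $\Delta=r\sigma$ be the expected maximum of $L$ independent copies of $\chi_r^2-r$. For $0<t<\frac12$ we have $\log\mathbb Ee^{t(\chi_r^2-r)}\le rt^2/(1-2t)$. Hence $\Delta\le(\log L)/t+rt/(1-2t)$. Optimizing over $t$ gives

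$$\Delta\le2\sqrt{r\log L}+2\log L.$$

The density of $\chi_r$ is proportional to $x^{r-1}e^{-x^2/2}$. By Stirling's formula, its value at $\sqrt r$ is bounded below by an absolute constant. Its logarithm has derivative at least $-1$ at $\sqrt r$, and second derivative at least $-2$ beyond that point. Integrating over an interval of length one gives

$$\mathbb P(\chi_r\ge\sqrt r+t)\gtrsim e^{-(t+2)^2}\qquad(t\ge0).$$

Take $t=\sqrt{\log L}-3$ and let $L\to\infty$. With probability tending to one, uniformly in $r$, the maximum is at least $2t\sqrt r+t^2$. Its negative part has mean at most $\sqrt{2r}$. Therefore

$$\Delta\ge(1-o(1))(2\sqrt{r\log L}+\log L).$$

For bounded $L\ge2$, comparison with $L=2$ and the central limit theorem give $\Delta\gtrsim\sqrt r$. Together these bounds prove (5). ∎

### B. Proof of Lemma 6

We use induction on $L$, the case $L=1$ being immediate. Let $(\Gamma',\pi')$ be a solution for $k_2,\dots,k_L$, and let $\tau'=k_2+\dots+k_L$. Set

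$$\pi=\frac{(k_2,\ \tau'\pi')}{k_2+\tau'},\qquad\Gamma=\begin{pmatrix}k_2&0\\0&\Gamma'\end{pmatrix}+(k_1-k_2)\sqrt\pi\sqrt\pi^{\,T}.$$

The block matrix has eigenvalues $k_2,k_2,k_3,\dots,k_L$. Its diagonal is $(k_2+\tau')\pi$, and $\sqrt\pi$ is an eigenvector with eigenvalue $k_2$. The rank-one term raises this eigenvalue to $k_1$ and the diagonal to $\tau\pi$. All entries are nonnegative. ∎

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conf.*, 1999.

[2] M. Dikshtein, N. Weinberger, and S. Shamai (Shitz), "The compound information bottleneck outlook," arXiv:2205.04567.

[3] M. Dikshtein, N. Weinberger, and S. Shamai (Shitz), "On information bottleneck for Gaussian processes," arXiv:2208.10136.

[4] G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, "Information bottleneck for Gaussian variables," *J. Mach. Learn. Res.*, vol. 6, 2005.

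[5] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[6] F. Binucci and P. Banelli, "Information bottleneck meets quantization: Finite rate analysis and optimal designs," arXiv:2606.10869.

[7] N. Stiles and G. W. Wornell, "Optimal multitask representations under a rate constraint: An information bottleneck analysis," arXiv:2610.30493.

[8] D. Tang, Z. Liu, J. Zhou, and Yuan Xinjie, "Minimax universal encoder libraries," arXiv:2612.48516.

[9] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," arXiv:2005.10571.

[10] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints I: Lower bounds from chi-square contraction," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," arXiv:1805.12472.

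[12] B. Szabó, L. Vuursteen, and H. van Zanten, "Optimal distributed composite testing in high-dimensional Gaussian models with 1-bit communication," arXiv:2012.04957.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, Chs. 9 and 11.

[14] G. W. Soules, "Constructing symmetric nonnegative matrices," *Linear Multilinear Algebra*, vol. 13, 1983.

[15] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.
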